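# Approximating the Sum of $p$ Linear Ratios: The Optimal Base Is $1/\epsilon$ under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the cost of approximately optimizing a sum of $p$ linear ratios on a polytope grows with $p$. Numerators and denominators are assumed positive, and $\epsilon\in(0,1)$ is a relative tolerance. We give a randomized algorithm, for both maximization and minimization, whose running time is $\epsilon^{-(p-1)}$ times a polynomial in the input length $L$. We then show that the base $1/\epsilon$ is optimal for every fixed $\epsilon$, assuming the randomized Strong Exponential Time Hypothesis (SETH). For any $1\le b<1/\epsilon$ and any $d$, no algorithm runs in time $O(b^pL^d)$, even if all numerators and denominators stay in a range depending only on $\epsilon$, $b$ and $d$. For maximization, we also prove an unconditional lower bound on the number of convex subproblems, with the same base.

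**Key words:** Global optimization, fractional programming, sum of linear ratios, exponential-time approximation, Strong Exponential Time Hypothesis.

## 1. Introduction

A single linear ratio can be optimized on a polytope by linear programming [5], and the smallest of several ratios can be maximized by a sequence of linear programs [6]. Sums of ratios are much harder: two terms already give an NP-hard problem [15]. They are therefore usually treated by branch-and-bound. Kuno [12] computed bounds in the $2p$-dimensional space of numerators and denominators and branched on the values of the $p$ ratios; related methods include [4, 11, 13]. In his experiments, the number of branchings depended little on the size of the polytope but grew rapidly with $p$. This suggests looking for running times $b^pL^{O(1)}$, where $L$ is the input length, and asking how small the base $b$ can be at a given tolerance.

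Earlier results leave this question open. Fully polynomial approximation schemes are known for fixed $p$ [7, 16], but they do not aim at the best dependence on $p$. Rounding each ratio to a multiple of $\epsilon/p$ times the optimal value leads to roughly $\binom{p/\epsilon}{p}$ subproblems. The base is then $4$ for $\epsilon=1/2$ and about $e/\epsilon$ for small $\epsilon$. We know of no earlier lower bound that identifies the base for any $\epsilon$.

In this paper, we will show that the answer is $1/\epsilon$. For problems with positive numerators and denominators, we prove the following.

* Both maximization and minimization can be solved to relative tolerance $\epsilon$ in randomized time $\epsilon^{-(p-1)}L^{O(1)}$ (Theorem 3.2). For fixed $\epsilon$, any base above $1/\epsilon$ is attained deterministically (Proposition 3.3).
* For maximization with $p\ge2$, an algorithm that sees the polytope only through convex subproblems in the $2p$-dimensional space needs at least $\frac23\epsilon^{-(p-1)}-1$ of them to succeed with probability $2/3$ (Theorem 4.2).
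* Under randomized SETH, no algorithm attains a base below $1/\epsilon$, for any fixed $\epsilon\in(0,1)$ and for either version of the problem (Theorem 6.3).

For example, approximation within a factor of two takes time $2^pL^{O(1)}$, while time $1.99^pL^{O(1)}$ would refute the hypothesis.

The third statement is the main result. It concerns explicitly given polytopes and puts no restriction on the algorithm. The closest work we know is that of Esmer et al. [8], who found optimal bases for approximating subset problems in an oracle model. Hardness of approximation has been derived from SETH by Abboud, Rubinstein and Williams [1], and Marx [14] used hashing to create gaps in parameterized problems. The additional difficulty here is that the reduction may lose no constant factor, either in the number of ratios or in the gap. Each ratio must carry almost $\log_2(1/\epsilon)$ Boolean variables.

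The paper is organized as follows. Section 2 states the problem, and Section 3 describes the algorithm. Section 4 counts the subproblems that any method must solve. In Section 5, we encode truth assignments as vectors of ratio values. In Section 6, we build a polytope from this encoding and prove the main theorem.

## 2. The problem and its $2p$-dimensional image

Let $\xi_i$ and $\eta_i$ be affine functions, and consider

$$
\left|\begin{array}{ll}
\text{maximize (or minimize)} & z(\mathbf x)=\displaystyle\sum_{i=1}^p \eta_i(\mathbf x)/\xi_i(\mathbf x)\\[2mm]
\text{subject to} & \mathbf x\in X=\{\mathbf x\mid \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}.
\end{array}\right. \tag{2.1}
$$

As in [12], we assume that $X$ is nonempty and bounded and that all $\xi_i$ and $\eta_i$ are positive on $X$. The data are rational, and $L$ is their encoding length. It includes the length of $\epsilon$ when $\epsilon$ is part of the input. The objective depends only on a point of the polytope

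$$\Omega=\{(\boldsymbol\xi(\mathbf x),\boldsymbol\eta(\mathbf x))\mid \mathbf x\in X\}\subset\mathbb R^{2p}.$$

Let $z^*$ be the optimal value, and write $\alpha=1-\epsilon$ throughout. We call $\mathbf x\in X$ *$\epsilon$-optimal* if $z(\mathbf x)\ge\alpha z^*$ in maximization, or if $\alpha z(\mathbf x)\le z^*$ in minimization. This tolerance is relative, whereas that of [12] is absolute. A randomized algorithm must return an $\epsilon$-optimal solution with probability at least $2/3$. Logarithms are to base $2$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

Both lower bounds use a ratio that detects the lowest level carrying appreciable weight.

**Lemma 2.1.** *Let $H\ge1$, let $(\mu_0,\dots,\mu_K)$ be a probability vector, and put*

$$\xi=\sum_{m=0}^K H^{-m}\mu_m,\qquad \eta=\sum_{m=0}^K mH^{-m}\mu_m .$$

*If $\mu_0+\dots+\mu_\theta\ge\tau>0$, then $\eta/\xi\le\theta+K/(\tau H)$.*

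*Proof:* Only the levels $m>\theta$ contribute positively to $\eta-\theta\xi$, so $\eta-\theta\xi\le KH^{-\theta-1}$. On the other hand, $\xi\ge\tau H^{-\theta}$. ■

## 3. Description of the algorithm

Let $W_p=\{\mathbf w\in\mathbb R^p_+\mid\sum_iw_i=1\}$. For $\mathbf w\in W_p$ we define

$$
\mathrm Q(\mathbf w)\quad\left|\begin{array}{ll}
\text{maximize} & t\\
\text{subject to} & \eta_i(\mathbf x)\ge t\,w_i\,\xi_i(\mathbf x),\quad i=1,\dots,p,\qquad \mathbf x\in X .
\end{array}\right.
$$

For minimization, we minimize $t$ and reverse the inequalities. This is a max-min (or min-max) ratio problem of the kind treated in [6], and its constraints are linear for fixed $t$. Every feasible pair satisfies $z(\mathbf x)\ge t$ in maximization and $z(\mathbf x)\le t$ in minimization.

We say that $\mathbf w$ *$\alpha$-serves* $\mathbf r\in W_p$ if

$$\alpha\mathbf w\le\mathbf r\quad\text{(maximization)},\qquad \alpha\mathbf r\le\mathbf w\quad\text{(minimization)}.$$

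Let $\mathbf x^*$ be optimal for (2.1), and let $z^*\mathbf r^*$ be its vector of ratios. If $\mathbf w$ $\alpha$-serves $\mathbf r^*$, then $\mathbf x^*$ is feasible for $\mathrm Q(\mathbf w)$ with $t=\alpha z^*$ (respectively $t=z^*/\alpha$). Solving $\mathrm Q(\mathbf w)$ then yields an $\epsilon$-optimal solution.

We choose $\mathbf w$ at random, as is done in multi-objective optimization [9]. The distribution is the essential point. For maximization, it is a normalized form of the mixture of an atom and an exponential law that appears in Verdú's work on exponential noise [19].

**algorithm** RANDRAY.
**begin**
&emsp;**for** $j=1,\dots,T$ **do begin**
&emsp;&emsp;**if** (2.1) is a minimization problem **then** $S:=\{1,\dots,p\}$
&emsp;&emsp;**else repeat** form $S$ by taking each index independently with probability $\alpha$ **until** $S\neq\emptyset$;
&emsp;&emsp;draw $\mathbf w$ uniformly from the face $W(S)=\{\mathbf w\in W_p\mid w_i=0,\ i\notin S\}$;
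&emsp;&emsp;solve $\mathrm Q(\mathbf w)$ to obtain $\mathbf x^j$
&emsp;**end**;
&emsp;return the best of $\mathbf x^1,\dots,\mathbf x^T$
**end**;

Let

$$N(p,\epsilon)=1+\epsilon^{-1}+\dots+\epsilon^{-(p-1)}=\frac{1-\epsilon^p}{\alpha\,\epsilon^{p-1}}.$$

**Lemma 3.1.** *For every $\mathbf r\in W_p$, the vector $\mathbf w$ drawn in one iteration $\alpha$-serves $\mathbf r$ with probability at least $1/N(p,\epsilon)$.*

*Proof:* In minimization, the vectors serving $\mathbf r$ form the simplex $\alpha\mathbf r+\epsilon W_p$. The probability is therefore $\epsilon^{p-1}$.

In maximization, let $U_S$ be the probability that $\alpha\mathbf w\le\mathbf r$ when $\mathbf w$ is uniform on $W(S)$. The probability in question is

$$\sum_{S\ne\emptyset}\frac{\alpha^{|S|}\epsilon^{p-|S|}}{1-\epsilon^p}\,U_S=\frac1{N(p,\epsilon)}\sum_{S\neq\emptyset}(\alpha/\epsilon)^{|S|-1}U_S. \tag{3.1}$$

We show that the last sum is at least one. Take independent standard exponential variables $E_1,\dots,E_p$. The function $\lambda\mapsto\sum_i\max\{r_i-E_i/\lambda,0\}$ is continuous on $(0,\infty)$, runs from $0$ to $1$, and is strictly increasing where positive. Hence it equals $\alpha$ at a unique $\lambda$. For that $\lambda$, let $J=\{i\mid E_i<\lambda r_i\}$, which is nonempty.

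Fix $S$ with $|S|=k$, and put $c=\sum_{i\in S}r_i-\alpha\le\epsilon$. Let

$$P_S=\Big\{\boldsymbol\theta\in\mathbb R^S\ \Big|\ 0<\theta_i<r_i\ (i\in S),\ \sum_{i\in S}\theta_i=\alpha\Big\}.$$

Then $J=S$ exactly when, for some $\lambda>0$ and $\boldsymbol\theta\in P_S$,

$$E_i=\lambda(r_i-\theta_i)\quad(i\in S),\qquad E_i\ge\lambda r_i\quad(i\notin S).$$

This is impossible unless $c>0$. In that case, parametrize $P_S$ by $k-1$ of its coordinates and measure its volume in them; a point has volume one when $k=1$. The map $(\lambda,\boldsymbol\theta)\mapsto(E_i)_{i\in S}$ is injective, and its Jacobian has absolute value $c\lambda^{k-1}$. Since $c+\sum_{i\notin S}r_i=\epsilon$, we get

$$\Pr(J=S)=\operatorname{vol}(P_S)\int_0^\infty c\lambda^{k-1}e^{-\epsilon\lambda}\,d\lambda=\operatorname{vol}(P_S)\,\frac{c\,(k-1)!}{\epsilon^{k}}.$$

Now $\operatorname{vol}(P_S)\le U_S\,\alpha^{k-1}/(k-1)!$ and $c\le\epsilon$. Hence $\Pr(J=S)\le(\alpha/\epsilon)^{k-1}U_S$. Summing over $S$ and using (3.1) completes the proof. ■

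**Theorem 3.2.** *With $T=\lceil2N(p,\epsilon)\rceil$, the algorithm RANDRAY returns an $\epsilon$-optimal solution to either version of (2.1) with probability at least $2/3$. For rational $\epsilon$, the same guarantee is attained on a randomized Turing machine in time $\epsilon^{-(p-1)}L^{O(1)}$, where the exponent of $L$ is an absolute constant.*

*Proof:* By Lemma 3.1, all iterations fail with probability at most $e^{-2}<1/3$.

For the second assertion we may assume $p\ge2$. Put $\epsilon'=\epsilon(1-1/p)$ and $\tau=\epsilon/(2p)$, and run the algorithm for $\epsilon'$ with $T=\lceil4N(p,\epsilon')\rceil$. Note that $N(p,\epsilon')\le ep\,\epsilon^{-(p-1)}$.

Polynomially many coin flips suffice to draw $S$ so that each set receives at least half of its correct probability. A uniform point $\mathbf w$ of $W(S)$ is given by the spacings of independent uniform numbers in $[0,1]$. We generate only $O(\log(p/\tau))$ bits of each number, take the resulting lower bounds on the spacings (positive upper bounds in minimization), and rescale them to have sum one. This gives a rational $\hat{\mathbf w}\in W_p$ that $(1-\tau)$-serves $\mathbf w$.

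Each ratio attains its extreme values at vertices of $X$. The value of $\mathrm Q(\hat{\mathbf w})$ therefore lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. Bisection on $t$ solves this problem within a factor $1-\tau$ by polynomially many linear programs. Finally, $(1-\tau)^2(1-\epsilon')\ge1-\epsilon'-2\tau=\alpha$. ■

**Proposition 3.3.** *For fixed $\epsilon\in(0,1)$ and $b>1/\epsilon$, an $\epsilon$-optimal solution to either version of (2.1) can be found deterministically in time $b^pL^{O(1)}$.*

*Proof:* Choose $\epsilon'\in(1/b,\epsilon)$ and a rational $\tau\in(0,1)$ with $(1-\tau)^4(1-\epsilon')\ge\alpha$. Let $\mathcal G_k$ be the set of points of $W_k$ with denominator $g=\lceil k/\tau\rceil$; it has $2^{O(k)}$ elements. Every $\mathbf r\in W_k$ is $(1-\tau)$-served by a point of $\mathcal G_k$. Indeed, $\lfloor(g+k)\mathbf r\rfloor$ has sum at least $g$, and $\lceil(g-k)\mathbf r\rceil$ has sum at most $g$.

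By Lemma 3.1 and a union bound, there are $O(kN(k,\epsilon'))$ vectors such that each point of $\mathcal G_k$ is $(1-\epsilon')$-served by one of them. Round them as in the previous proof. We obtain a set $V$ of $O(k^2\epsilon'^{-k})$ rational vectors such that each point of $W_k$ is $(1-\tau)^2(1-\epsilon')$-served by one of them.

Split the $p$ indices into $\lfloor p/k\rfloor$ groups of size $k$ and fewer than $k$ singletons, say $q$ groups in all. Consider the vectors $\mathbf w=(s_1\mathbf v^1,\dots,s_q\mathbf v^q)$ with $\mathbf s\in\mathcal G_q$ and $\mathbf v^j\in V$, where $\mathbf v^j=1$ for a singleton. One of them $(1-\tau)^3(1-\epsilon')$-serves $\mathbf r^*$. Their number is at most $2^{O(p/k+k)}|V|^{p/k}$, which is $O(b^p)$ if $k$ is a large constant. It remains to solve each feasible $\mathrm Q(\mathbf w)$ within a factor $1-\tau$. ■

## 4. Number of bounding operations

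In this section, we consider maximization by algorithms that learn about $\Omega$ only through *queries*. A query consists of a closed convex set $C\subset\mathbb R^{2p}$ and a continuous quasiconcave function $\phi$ on $C$. The answer is a maximizer of $\phi$ on $\Omega\cap C$, or the statement that this set is empty. The algorithm must work for every choice of correct answers and must output an $\epsilon$-optimal point of $\Omega$. The bounding problem $\overline{\mathrm P}(\Delta)$ of [12] is a query, and so is $\mathrm Q(\mathbf w)$.

We hide one good vertex outside a set of averages, an idea related to the use of centerpoints in [3]. Fix $p\ge2$ and $\epsilon$. For a large integer $K$, put

$$\mathcal R=\Big\{\mathbf r\in\mathbb Z^p\ \Big|\ \mathbf r\ge\mathbf 1,\ \sum_ir_i=K\Big\},\qquad a=\lfloor\alpha K\rfloor,\qquad m=\binom{K-a+p-1}{p-1}.$$

If an integer vector $\boldsymbol\theta$ has sum at least $a$, then at most $m$ members of $\mathcal R$ satisfy $\mathbf r\ge\boldsymbol\theta$. Moreover, $m/|\mathcal R|\to\epsilon^{p-1}$ as $K\to\infty$, so we may assume $m<|\mathcal R|$.

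Let $\tau=1/((m+1)|\mathcal R|)$, and take an integer $H>pK/\tau$. Let $\mathbf y(\mathbf r)\in\mathbb R^{2p}$ have coordinates $\xi_i=H^{-r_i}$ and $\eta_i=r_iH^{-r_i}$. Define $\Omega_0$ as the convex hull of the centroids of all sets of $m+1$ distinct points $\mathbf y(\mathbf r)$, and let

$$\Omega_{\mathbf r}=\operatorname{conv}(\Omega_0\cup\{\mathbf y(\mathbf r)\}),\qquad\mathbf r\in\mathcal R.$$

Each $\Omega_{\mathbf r}$ comes from an instance of (2.1) in which $X$ is a simplex, and its optimal value is at least $K$.

**Lemma 4.1.** *Every point of $\Omega_0$ has objective value less than $\alpha K$. A convex set disjoint from $\Omega_0$ meets at most $m$ of the sets $\Omega_{\mathbf r}$.*

*Proof:* A point of $\Omega_0$ is a convex combination $\sum\lambda_{\mathbf r}\mathbf y(\mathbf r)$ with all $\lambda_{\mathbf r}\le1/(m+1)$. The weights below $\tau$ add up to less than $1/(m+1)$. Hence at least $m+1$ vectors $\mathbf r$ have $\lambda_{\mathbf r}\ge\tau$, and their componentwise minimum $\boldsymbol\theta$ has sum at most $a-1$. By Lemma 2.1, the $i$th ratio is less than $\theta_i+1/p$. This proves the first assertion.

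Suppose that a convex set meets $m+1$ of the sets $\Omega_{\mathbf r}$ at points outside $\Omega_0$. These points have the form $t_{\mathbf r}\mathbf y(\mathbf r)+(1-t_{\mathbf r})\mathbf o_{\mathbf r}$ with $t_{\mathbf r}>0$ and $\mathbf o_{\mathbf r}\in\Omega_0$. Average them with weights proportional to $1/t_{\mathbf r}$. The result is a convex combination of the points $\mathbf o_{\mathbf r}$ and the centroid of the $\mathbf y(\mathbf r)$. Thus the convex set meets $\Omega_0$. ■

**Theorem 4.2.** *Let $p\ge2$ and $0<\epsilon<1$. If a randomized algorithm solves every maximization problem (2.1) to tolerance $\epsilon$ with at most $T$ queries, then*

$$T\ge\tfrac23\,\epsilon^{-(p-1)}-1 .$$

*Proof:* Fix a rule for answering queries on $\Omega_0$. On $\Omega_{\mathbf r}$, give the same answer whenever it is correct. Fix the random bits and run the algorithm on $\Omega_0$.

For a query $(C,\phi)$, let $v$ be the maximum of $\phi$ on $\Omega_0\cap C$, with $v=-\infty$ if this set is empty. The set $\{\mathbf y\in C\mid\phi(\mathbf y)>v\}$ is convex and disjoint from $\Omega_0$. By Lemma 4.1, the answer is also correct for all but $m$ of the sets $\Omega_{\mathbf r}$. By the same lemma, the output is an $\epsilon$-optimal point of at most $m$ of them.

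The algorithm therefore succeeds on at most $(T+1)m$ instances. Averaging over the random bits gives $2/3\le(T+1)m/|\mathcal R|$. Now let $K\to\infty$. ■

Since $N(p,\epsilon)\le\epsilon^{-(p-1)}/\alpha$, the number of subproblems in RANDRAY is optimal up to an absolute constant factor for all $p\geq 2$ and $\epsilon\le1/2$. The theorem does not apply, however, to algorithms that read the constraints of $X$. We now turn to those.

## 5. Encoding of truth assignments

We will encode an assignment as a vector in $\mathcal K^p$, where $\mathcal K=\{0,\dots,K\}$. A short list containing the assignment must be recoverable from any smaller vector that retains enough of the sum. This is list decoding from one-sided errors; see [17] for the binary case. For our purpose, the recovery must also be enforced by few linear constraints. We therefore divide the encoding into layers, each involving a small fraction of the variables.

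We write $I(\cdot\,;\cdot)$ for mutual information. We use the chain rule, Fano's inequality and the lower semicontinuity of $I$ under convergence in distribution (see [18]). A variable $G$ is *geometric with parameter* $\sigma\in(0,1)$ if $\Pr(G\ge j)=\sigma^j$ for $j=0,1,\dots$.

CHOICE OF THE DISTRIBUTION

The maximization case of the next lemma is a discrete form of the exponential noise channel in [19].

**Lemma 5.1.** *Let $0<R<\log(1/\epsilon)$, and fix one of the two versions of (2.1). There are an integer $K\ge1$, a random variable $\Theta$ with support $\mathcal K$, and an independent geometric variable $G$ such that $Y=\min\{K,\Theta+G\}$ satisfies $I(\Theta;Y)>R$ and*

$$
\left.\begin{array}{ll}
\mathbb E\Theta<\alpha\,\mathbb EY & \text{(maximization)}\\
K-\mathbb EY<\alpha\,(K-\mathbb E\Theta) & \text{(minimization).}
\end{array}\right\} \tag{5.1}
$$

*Proof:* Choose $\epsilon'\in(\epsilon,1)$ with $\log(1/\epsilon')>R$. A geometric variable of mean $g$ has generating function $1/(1+g(1-s))$ and entropy

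$$h(g)=\log(1+g)+g\log(1+1/g)=\log(eg)+o(1)\qquad(g\to\infty).$$

Fix $g$ so large that $h(g)-h(\epsilon'g)>R$.

For maximization, let $G$ have mean $\epsilon'g$. Let $\Theta'$ be zero with probability $\epsilon'$, and otherwise geometric of mean $g$. Its generating function is $(1+\epsilon'g(1-s))/(1+g(1-s))$, so $\Theta'+G$ is geometric of mean $g$. Hence

$$\mathbb E\Theta'=(1-\epsilon')g<\alpha\,\mathbb E(\Theta'+G),\qquad I(\Theta';\Theta'+G)=h(g)-h(\epsilon'g)>R.$$

Take $\Theta=\min\{K,\Theta'\}$. Both strict inequalities persist for large $K$, by monotone convergence and lower semicontinuity.

For minimization, let $Z$ be geometric of mean $g$. For an independent geometric $G$, the variable $\min\{Z,G\}$ is geometric, and we choose $G$ so that its mean is $\epsilon'g$. It is independent of $Z-G$, because $\Pr(Z=i,G=j)$ is a function of $\min\{i,j\}$ times a function of $i-j$. Put $Z'=\max\{Z-G,0\}$. Since $Z=Z'+\min\{Z,G\}$, we have

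$$\mathbb EZ'=(1-\epsilon')g<\alpha\,\mathbb EZ,\qquad I(Z;Z')=h(g)-h(\epsilon'g)>R.$$

Take $\Theta=K-\min\{K,Z\}$. Then $K-Y=\max\{\min\{K,Z\}-G,0\}$, and again a large $K$ suffices. ■

DIVISION INTO LAYERS

From now on, $K$, $\Theta$ and $Y$ are as in Lemma 5.1, and $a=\mathbb E\Theta$.

**Lemma 5.2.** *Let $0<\gamma<1$. There are an integer $B$ and positive constants $\beta,A,\zeta$, together with the following rational data for $l=1,\dots,B$:*

* *a number $R_l\in(0,\gamma)$, where $\sum_lR_l>R$;*
* *a transition matrix $\pi_l(m,m')$ on $\mathcal K$ that vanishes for $m'>m$;*
* *numbers $\psi_l(m,m')$ for $m'\le m$.*

*These can be chosen so that the Markov chain $M_0=K,M_1,\dots,M_B$ with transitions $\pi_l$, and the scores*

$$s_l(\theta,m,m')=\psi_l(m,m')+\beta(\theta-a)-A\,[m'<\theta], \tag{5.2}$$

*have the following properties:*

(i) $\mathbb E\,\psi_l(M_{l-1},M_l)>0$ *for all $l$;*

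(ii) $\sum_{m'\le m}\pi_l(m,m')\,2^{s_l(\theta,m,m')}\le2^{-R_l-2\zeta}$ *for all $l$ and all $\theta,m\in\mathcal K$;*

(iii) *inequality (5.1) holds with $\mathbb EM_B$ in place of $\mathbb EY$.*

*Proof:* Let $\sigma$ be the $B$th root of the parameter of $G$, and put $\beta=\log(1/\sigma)$. Take geometric variables $G_1,\dots,G_B$ with parameter $\sigma$, independent of each other and of $\Theta$. Define

$$Y_0=K,\qquad Y_l=\min\{Y_{l-1},\Theta+G_l\}.$$

Since $\min_lG_l$ has the law of $G$, the pair $(\Theta,Y_B)$ has the law of $(\Theta,Y)$. Given $\Theta=\theta$ and $Y_{l-1}=m$, we have $Y_l=m'$ with probability

$$f(\theta,m,m')=\sigma^{m'-\theta}(1-\sigma)^{[m'<m]},\qquad\theta\le m'\le m.$$

Let $\pi_l(m,m')=\Pr(Y_l=m'\mid Y_{l-1}=m)$. For $l=1$ and $m<K$, where this is undefined, take the uniform law on $\{0,\dots,m\}$. Because $\Pr(\Theta=0)>0$, we have $\pi_l(m,m')>0$ whenever $m'\le m$. By induction, $(M_{l-1},M_l)$ has the law of $(Y_{l-1},Y_l)$. This gives (iii).

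Put

$$I_l=I(\Theta;Y_l\mid Y_{l-1})=\mathbb E\log\frac{f(\Theta,Y_{l-1},Y_l)}{\pi_l(Y_{l-1},Y_l)}.$$

The chain rule gives $I_l\ge I(\Theta;Y_l)-I(\Theta;Y_{l-1})$, and hence $\sum_lI_l>R$. Each $I_l$ is positive, since given $Y_{l-1}=K$ the laws of $Y_l$ for $\Theta=0$ and $\Theta=K$ differ. Furthermore, $\Pr(Y_l\ne Y_{l-1})\le1-\sigma^K$, which tends to zero as $B\to\infty$. By Fano's inequality, we can fix $B$ so that $I_l<\gamma$ for all $l$.

Choose rational $R_l\in(0,I_l)$ with $\sum_lR_l>R$, and choose $J_l\in(R_l,I_l)$. Define

$$\psi_l(m,m')=\log\frac{f(0,m,m')}{\pi_l(m,m')}+\beta a-J_l .$$

For $\theta\le m'\le m$, we have $f(\theta,m,m')=2^{\beta\theta}f(0,m,m')$, and therefore

$$s_l(\theta,m,m')=\log\frac{f(\theta,m,m')}{\pi_l(m,m')}-J_l .$$

Taking expectations at $(\Theta,Y_{l-1},Y_l)$ gives $\mathbb E\psi_l=I_l-J_l>0$, which is (i). In (ii), the terms with $m'\ge\theta$ add up to $2^{-J_l}$ if $\theta\le m$, and are absent otherwise. The remaining terms tend to zero as $A\to\infty$. For large $A$, the sum is thus strictly less than $2^{-R_l}$.

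These are finitely many strict inequalities. They survive when $\pi_l$ and $\psi_l$ are replaced by sufficiently close rational data with the same support. A small $\zeta>0$ then gives (ii). ■

The form of (5.2) is what makes the reduction work. Apart from the penalty $A$, the score is affine in $\theta$, with a slope independent of $m$ and $m'$. After summing over the coordinates, this part depends on $\boldsymbol\theta$ only through $\sum_i\theta_i$. A single lower bound on that sum therefore serves all layers at once.

RANDOM TABLES

All the data above are constants, and $p$ will now tend to infinity. Let $n_l=\lfloor R_lp\rfloor$ and $\mathcal E_l=\{0,\dots,2^{n_l}-1\}$. For each $l$, each $e\in\mathcal E_l$, each $i\le p$ and each $m\in\mathcal K$, draw an entry

$$T_l(e,i,m)\in\{0,\dots,m\}$$

independently from $\pi_l(m,\cdot)$. A sequence $\mathbf c=(c_1,\dots,c_B)\in\prod_l\mathcal E_l$ determines vectors $\mathbf u^0,\dots,\mathbf u^B\in\mathcal K^p$ by

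$$u_i^0=K,\qquad u_i^l=T_l(c_l,i,u_i^{l-1}). \tag{5.3}$$

The last of these is the encoding of $\mathbf c$. For $\boldsymbol\theta,\mathbf u\in\mathcal K^p$, put

$$S_l(e;\boldsymbol\theta,\mathbf u)=\sum_{i=1}^ps_l\big(\theta_i,u_i,T_l(e,i,u_i)\big).$$

**Lemma 5.3.** *There is a constant $\Lambda$ such that, for each constant $\nu>0$ and each $\mathbf c$ fixed before the tables are drawn, the following hold with probability $1-o(1)$:*

(a) *for all $l$ and all $\boldsymbol\theta,\mathbf u\in\mathcal K^p$, fewer than $\Lambda$ elements $e\in\mathcal E_l$ satisfy $S_l(e;\boldsymbol\theta,\mathbf u)\ge-\zeta p$;*

(b) *the vectors (5.3) satisfy $\sum_i\psi_l(u_i^{l-1},u_i^l)\ge0$ for all $l$, and $\sum_iu_i^B\ge(\mathbb EM_B-\nu)p$.*

*Proof:* Fix $l$, $\boldsymbol\theta$ and $\mathbf u$. By Lemma 5.2(ii) and Markov's inequality, a given $e$ satisfies the inequality in (a) with probability at most $2^{-(R_l+\zeta)p}$. These events are independent for distinct $e$. Hence $\Lambda$ of them occur with probability at most

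$$2^{n_l\Lambda}\,2^{-(R_l+\zeta)p\Lambda}\le2^{-\zeta\Lambda p}.$$

There are $B(K+1)^{2p}$ choices of $(l,\boldsymbol\theta,\mathbf u)$. Thus (a) follows for any integer $\Lambda>2\log(K+1)/\zeta$.

The $p$ sequences $(u_i^0,\dots,u_i^B)$ are independent copies of $(M_0,\dots,M_B)$. Thus (b) follows from Lemma 5.2(i) and the law of large numbers. ■

## 6. Reduction from satisfiability

Let $F$ be a formula in conjunctive normal form with $n_1+\dots+n_B$ variables. Split the variables into blocks of sizes $n_1,\dots,n_B$, and identify the assignments to block $l$ with $\mathcal E_l$. A full assignment is then a sequence $\mathbf c$ as above.

CONSTRUCTION OF THE POLYTOPE

We use variables $\lambda_l(e)$, $\mu_l(i,m)$ and $\chi_l(e,i,m)$, all in $[0,1]$. Informally, $\lambda_l$ is the distribution of $c_l$, and $\mu_l(i,\cdot)$ is that of $u_i^l$. The array $\chi_l(\cdot,i,\cdot)$ is the joint distribution of $c_l$ and $u_i^{l-1}$.

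Put $\mu_0(i,m)=[m=K]$. Let $X_B$ be the polytope defined by the following constraints, for $l=1,\dots,B$ and all values of the free indices:

$$\sum_e\lambda_l(e)=1,\qquad\sum_m\chi_l(e,i,m)=\lambda_l(e),\qquad\sum_e\chi_l(e,i,m)=\mu_{l-1}(i,m), \tag{6.1}$$

$$\mu_l(i,m')=\sum_{e,m}[T_l(e,i,m)=m']\,\chi_l(e,i,m), \tag{6.2}$$

$$\sum_{e,i,m}\psi_l\big(m,T_l(e,i,m)\big)\,\chi_l(e,i,m)\ge0, \tag{6.3}$$

and, for each clause of $F$,

$$\sum_{l=1}^B\ \sum_{e\in\mathcal E_l}[e\text{ makes a literal of the clause true}]\,\lambda_l(e)\ge1. \tag{6.4}$$

We tighten this polytope by disjunctions. Let $\mathcal Q$ be the set of the first $p^2$ primes. For $l=B,\dots,1$, define

$$X_{l-1}=\bigcap_{q\in\mathcal Q}\operatorname{conv}\bigcup_{v=0}^{q-1}X_l(q,v), \tag{6.5}$$

where $X_l(q,v)$ is the face of $X_l$ on which $\lambda_l(e)=0$ for all $e\not\equiv v\pmod q$. Then $X_0\subset X_1\subset\dots\subset X_B$.

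These polytopes have short descriptions, by the construction of Balas [2]. Suppose that $X_l$ is the projection of a linear system whose variables are all constrained to $[0,1]$. For each pair $(q,v)$, take a copy of this system with the equations of $X_l(q,v)$ added. Multiply its right-hand sides, including the bounds, by a new variable $t_{qv}\ge0$. For each $q$, require that $\sum_vt_{qv}=1$ and that the copies of $(\lambda,\mu,\chi)$ add up to one common point. The result describes $X_{l-1}$, again with all variables in $[0,1]$. Empty faces cause no difficulty, since $t_{qv}=0$ forces the whole copy to vanish.

Each step multiplies the size by $p^{O(1)}$, and $B$ is constant. Hence $X_0$ is the projection of a polytope $X$ with at most $2^{\gamma p}(p+|F|)^{O(1)}$ variables and constraints. In the form (2.1), this polytope can be written down in time

$$2^{2\gamma p}(p+|F|)^{O(1)}. \tag{6.6}$$

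**Lemma 6.1.** *Suppose that $\mathbf c$ satisfies $F$ and has property (b) of Lemma 5.3. Then $X_0$ contains a point with $\mu_B(i,m)=[m=u_i^B]$.*

*Proof:* Set $\lambda_l(e)=[e=c_l]$, $\mu_l(i,m)=[m=u_i^l]$ and $\chi_l(e,i,m)=\lambda_l(e)\mu_{l-1}(i,m)$. This point satisfies (6.1)–(6.4). If it lies in $X_l$, then it lies in $X_l(q,c_l\bmod q)$ for each $q$, and hence in $X_{l-1}$. ■

The converse is the central step. It turns a possibly very fractional point into a satisfying assignment.

**Lemma 6.2.** *There is a constant $\tau\in(0,1)$ such that the following holds for all large $p$ and all tables with property (a) of Lemma 5.3. If a point of $X_0$ and a vector $\boldsymbol\theta\in\mathcal K^p$ satisfy*

$$\sum_i\theta_i\ge ap,\qquad\sum_{m<\theta_i}\mu_B(i,m)\le\tau\quad(i=1,\dots,p),$$

*then $F$ is satisfiable.*

*Proof:* Let $C$ bound the absolute values of all scores (5.2). Put

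$$D=2\Lambda(C+\zeta)/\zeta,\qquad\delta_0=\tau,\qquad\delta_l=D(\delta_{l-1}+1/p).$$

The numbers $\delta_l$ increase with $l$. We take $\tau$ so small, and $p$ so large, that $\delta_B<1$ and $(A+2C)\delta_B\le\zeta/2$.

We will find $c_1,\dots,c_B$ and, for each $l=0,\dots,B$, a point of $X_l$ satisfying

$$\sum_{m<\theta_i}\mu_B(i,m)\le\delta_l\quad(i=1,\dots,p),\qquad\sum_{k\le l}\ \sum_{e\ne c_k}\lambda_k(e)\le\delta_l. \tag{6.7}$$

The given point does this for $l=0$. Suppose that we have $c_1,\dots,c_{l-1}$ and a suitable point $\mathbf x\in X_{l-1}$. Write $\delta=\delta_{l-1}$, and let $\mathbf u=\mathbf u^{l-1}$ be given by (5.3).

*Step 1: the first $l-1$ layers are almost determined.* Let $k<l$. By (6.1), the array $\chi_k(\cdot,i,\cdot)$ is a probability distribution with marginals $\lambda_k$ and $\mu_{k-1}(i,\cdot)$. Together with (6.2), this gives

$$1-\mu_k(i,u_i^k)\le1-\chi_k(c_k,i,u_i^{k-1})\le\big(1-\lambda_k(c_k)\big)+\big(1-\mu_{k-1}(i,u_i^{k-1})\big).$$

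Iterating and using (6.7), we obtain

$$\mu_{l-1}(i,u_i)\ge1-\delta\qquad(i=1,\dots,p). \tag{6.8}$$

*Step 2: some element of $\mathcal E_l$ has large weight.* No table entry raises a level. By (6.1) and (6.2), the sum $\sum_{m<\theta_i}\mu_k(i,m)$ is therefore nondecreasing in $k$. In particular, it is at most $\delta$ for $k=l$. Using (5.2), (6.3) and $\sum_i\theta_i\ge ap$, we get

$$\sum_{e,i,m}\chi_l(e,i,m)\,s_l\big(\theta_i,m,T_l(e,i,m)\big)\ge-A\delta p.$$

Replace both occurrences of $m$ inside the score by $u_i$. By (6.8), this changes the sum by at most $2C\delta p$. Hence

$$\sum_e\lambda_l(e)\,S_l(e;\boldsymbol\theta,\mathbf u)\ge-(A+2C)\delta p\ge-\zeta p/2.$$

Let $\omega$ be the total weight $\lambda_l$ of the elements with $S_l\ge-\zeta p$. Since $S_l\le Cp$ always, we have $\omega C-(1-\omega)\zeta\ge-\zeta/2$. Thus $\omega\ge\zeta/(2(C+\zeta))$. By property (a), there are fewer than $\Lambda$ such elements. One of them, which we call $c_l$, has $\lambda_l(c_l)\ge1/D$.

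*Step 3: this element can be isolated.* For $e\ne c_l$, the integer $|e-c_l|$ is less than $2^p$ and so has at most $p$ prime divisors. Averaging over the $p^2$ primes, we find $q\in\mathcal Q$ with

$$\sum_{e\ne c_l,\ e\equiv c_l\ (\mathrm{mod}\ q)}\lambda_l(e)\le1/p. \tag{6.9}$$

By (6.5), we can write $\mathbf x$ as a convex combination $\sum_vt_v\mathbf x^v$, with $\mathbf x^v\in X_l(q,v)$ whenever $t_v>0$. For $v=c_l\bmod q$, we have $t_v\ge\lambda_l(c_l)\ge1/D$. All coordinates are nonnegative, so $\mathbf x^v\le D\mathbf x$ componentwise.

At $\mathbf x^v$, the sums bounded in (6.7) for $l-1$ are thus at most $D\delta$. By (6.9), the new sum $\sum_{e\ne c_l}\lambda_l(e)$ is at most $D/p$. Hence $\mathbf x^v\in X_l$ satisfies (6.7), and the induction is complete.

Finally, suppose that $\mathbf c$ violates a clause. At the point obtained for $l=B$, the left side of (6.4) for that clause is at most $\delta_B<1$. This is a contradiction. ■

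THE LOWER BOUND

The Strong Exponential Time Hypothesis originates in [10]. Its randomized form asserts that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $n$ variables can be decided with bounded error in time $O(2^{(1-\delta)n})$.

**Theorem 6.3.** *Assume randomized SETH. Let $0<\epsilon<1$, $1\le b<1/\epsilon$ and $d\ge1$, and fix either version of (2.1). Then there is a constant $\kappa=\kappa(\epsilon,b,d)$ such that no randomized algorithm finds an $\epsilon$-optimal solution in time $O(b^pL^d)$ on all instances satisfying*

$$1\le\xi_i(\mathbf x)\le\kappa,\qquad1\le\eta_i(\mathbf x)\le\kappa,\qquad\forall\mathbf x\in X,\quad i=1,\dots,p. \tag{6.10}$$

*Proof:* Increasing $d$ if necessary, we may assume that linear programs of length $L$ are solvable in time $O(L^d)$. Choose $R$ and $\gamma\in(0,1)$ with

$$\log b+2\gamma d<R<\log(1/\epsilon). \tag{6.11}$$

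Apply Lemmas 5.1 and 5.2, and write $\bar m=\mathbb EM_B$. By Lemma 5.2(iii), there is a rational $\nu\in(0,1)$ with

$$
\left.\begin{array}{ll}
a+2\nu<\alpha\bar m & \text{(maximization)}\\
K-\bar m+2\nu<\alpha(K-a) & \text{(minimization).}
\end{array}\right\} \tag{6.12}
$$

Take $\tau$ from Lemma 6.2, and put $H=\lceil K/(\tau\nu)\rceil$ and $\kappa=(K+1)H^K/\nu$. None of these constants depends on the formula or on the width of its clauses.

Let $F$ be a CNF formula with $n$ variables. Take the least $p$ with $\sum_l\lfloor R_lp\rfloor\ge n$, so that $p\le n/R+O(1)$. Add dummy variables to fill the blocks, draw the tables, and construct $X$. If $X$ is empty, we answer that $F$ is unsatisfiable. Otherwise, define

$$\xi_i=\sum_mH^{-m}\mu_B(i,m),\qquad\tilde\eta_i=\sum_mmH^{-m}\mu_B(i,m),$$

and

$$\eta_i=\begin{cases}\nu\xi_i+\tilde\eta_i&\text{(maximization)}\\(\nu+K)\xi_i-\tilde\eta_i&\text{(minimization).}\end{cases}$$

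On $X$ we have $H^{-K}\le\xi_i\le1$ and $\nu\le\eta_i/\xi_i\le K+1$. After all numerators and denominators are multiplied by $H^K/\nu$, the instance satisfies (6.10). Its length is bounded by (6.6).

Suppose first that $F$ is satisfiable. By Lemmas 5.3(b) and 6.1, with probability $1-o(1)$ there is a feasible point with $\sum_i\tilde\eta_i/\xi_i\ge(\bar m-\nu)p$. Then

$$z^*\ge\bar mp\quad\text{(maximization)},\qquad z^*\le(K-\bar m+2\nu)p\quad\text{(minimization)}. \tag{6.13}$$

Suppose next that $F$ is unsatisfiable and that property (a) holds, as it does with probability $1-o(1)$. Given a feasible point, let $\theta_i$ be the least level with $\sum_{m\le\theta_i}\mu_B(i,m)\ge\tau$. Lemma 6.2 gives $\sum_i\theta_i<ap$, and Lemma 2.1 gives $\tilde\eta_i/\xi_i\le\theta_i+\nu$. Every feasible point therefore satisfies

$$z<(a+2\nu)p\quad\text{(maximization)},\qquad z>(K-a)p\quad\text{(minimization)}. \tag{6.14}$$

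By (6.12)–(6.14), we can distinguish the two cases by comparing $z(\mathbf x)/p$, for an $\epsilon$-optimal $\mathbf x$, with a fixed rational threshold. An algorithm as in the statement would thus decide $F$ correctly with probability at least $2/3-o(1)$. The total time would be

$$2^{(\log b+2\gamma d)p}(p+|F|)^{O(1)}\le2^{(1-\delta)n}|F|^{O(1)},$$

where $\delta=1-(\log b+2\gamma d)/R$ is positive by (6.11). Since $\delta$ does not depend on the width of the clauses, this contradicts randomized SETH. ■

**Corollary 6.4.** *Assume randomized SETH. For each $\epsilon\in(0,1)$ and each version of (2.1), the infimum of the bases $b$ for which an $\epsilon$-optimal solution can be found in time $b^pL^{O(1)}$ is exactly $1/\epsilon$. The infimum is the same for deterministic and randomized algorithms.*

*Proof:* Combine Proposition 3.3 and Theorem 6.3. ■

Two restrictions of Theorem 6.3 should be noted. First, the hard instances have length exponential in $p$, although the rate $2\gamma$ can be made arbitrarily small. We do not exclude a smaller base for instances whose length is polynomial in $p$. Second, $\kappa$ is independent of $p$ but depends on $b$ and $d$. The best base for a prescribed range $\kappa$ is not determined here; the experiments in [12] suggest that this range strongly affects the cost.
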